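# A Short Proof of Asymptotic Normality for Debiased Estimators in Multiple Multi-layered Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layered Gaussian graphical models describe how one set of molecular measurements acts on another across several disease subtypes. Inference in these models rests on a theorem of Majumdar and Michailidis: a debiased row of between-layer coefficients, whitened by an estimated precision matrix, is standard normal up to a uniformly small remainder. We give a short, self-contained proof based on one Gaussian maximal inequality and one formula for the matrix square root. The printed statement needs an amendment, since an explicit example shows that it is false for the symmetric square root. With a randomly rotated root, we prove it with no added hypothesis and over the full range of dimensions. With the symmetric root, the same argument proves it under any one of three simple conditions.

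## 1 Introduction

Studies of complex diseases often profile several molecular compartments in several groups of patients. A multi-layered Gaussian graphical model represents each group by undirected edges inside a compartment and directed edges from one compartment to the next. A basic question is whether the downstream effects of a given variable differ between groups.

Majumdar and Michailidis (2022), henceforth MM, address it by debiasing the estimated directed edges. Their main inferential result, the theorem in their Section 3.1, gives a joint normal approximation for all edges leaving a node. It allows $p$ upper layer and $q$ lower layer variables with $\log(pq)=o(\sqrt n)$, and asks only for error bounds on the preliminary estimates. Their global and simultaneous tests are built on it.

**Contributions.** We give a short proof of this theorem in corrected form. There are two steps.

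1. We expand the normalized nodewise residual around its population version, using unit vectors that depend only on the design. Every random quantity that must then be bounded is a maximum over exactly Gaussian vectors.
2. We write the error in the estimated square root so that only the *true* precision matrix acts on the noise. This gives a bound linear in the estimation error, and with it the full range $\log(pq)=o(\sqrt n)$.

The statement cannot be proved verbatim, because Proposition 2 is a counterexample to it. Theorem 1(III) keeps the hypotheses and conclusion of MM and changes only the choice of square root. Theorem 1(I)–(II) keep the symmetric root and give conditions under which it works. None of the three parts needs MM's assumption that the upper layer precision matrices are diagonally dominant.

**Related work.** The estimator and its splitting into noise and bias go back to Zhang and Zhang (2014). The Hölder bound on the bias also appears in van de Geer et al. (2014) and Javanmard and Montanari (2014). Independence of the population nodewise residual from the other columns is a familiar device, used by MM and by Bellec and Zhang (2022). For multiple responses, Chevalier et al. (2020) give the corresponding decomposition for the multi-task lasso, with a Gaussian term that involves the true noise covariance. Bellec and Romon (2021) let the number of responses grow under i.i.d. noise. Following Mitra and Zhang (2016), they stress that an estimated scale becomes harder to plug in as this number increases. These results concern specific penalized estimators, and we know of no other proof of MM's generic statement.

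Our tools are classical: the exponential moment bound for maxima (Boucheron et al., 2013), the integral formula for the square root (Bhatia, 1997), and the inverse bound for diagonally dominant matrices (Varah, 1975). Flattening a vector by a random rotation is familiar from Ailon and Chazelle (2009). We prove the forms we need.

**Organization of paper.** Section 2 sets up the model. Section 3 states the theorem and the counterexample. Section 4 compares the argument with the original one. Appendix A proves the main results, and Appendix B proves two auxiliary lemmas.

**Notation.** For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and $e_i$ is the $i$th basis vector. For a matrix $A$:

- $A_j$ is its $j$th column and $\|A\|_{\rm op}$ its spectral norm;
- $\|A\|_1$ and $\|A\|_{\max}$ are the sum and the maximum of its absolute entries;
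- $\|A\|_\infty$ is its largest absolute row sum.

Thus $\|Ax\|_\infty\le\|A\|_{\max}\|x\|_1$ and $\|AB\|_{\max}\le\|A\|_\infty\|B\|_{\max}$, while $\|A\|_{\rm op}\le\|A\|_\infty$ for symmetric $A$. The margin of diagonal dominance is $\Delta_0(A):=\min_j\{|A_{jj}|-\sum_{j'\ne j}|A_{jj'}|\}$. We write $A^{1/2}$ for the positive semi-definite square root, and put $\rho_n:=\log(pq)/\sqrt n$.

## 2 The Multiple Two-Layer Framework

### 2.1 Formulation

We observe a fixed number $K$ of independent data sets

$$Y^k=X^kB_0^k+E^k,\qquad k=1,\dots,K.$$

The matrices $X^k\in\mathbb R^{n\times p}$ and $E^k\in\mathbb R^{n\times q}$ are independent, with i.i.d. rows from $\mathcal N(0,\Sigma_{x0}^k)$ and $\mathcal N(0,\Sigma_{y0}^k)$, respectively. The precision matrices are $\Omega_{x0}^k$ and $\Omega_{y0}^k$. The dimensions $p\ge2$ and $q$ may grow with $n$.

Fix an upper layer node $i$. Let $b_{0i}^k\in\mathbb R^q$ be the $i$th row of $B_0^k$, and let $X_{-i}^k$ be $X^k$ without its $i$th column. Let $\zeta_{0i}^k$ be the population coefficient vector in the regression of $X_i^k$ on $X_{-i}^k$.

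### 2.2 Conditions

We keep the labels of MM. For positive constants $c_x,d_x,c_y,d_y$ and all $k$:

**(E2)** The eigenvalues of $\Sigma_{y0}^k$ lie in $[1/c_y,1/d_y]$.

**(E4)** The eigenvalues of $\Sigma_{x0}^k$ lie in $[1/c_x,1/d_x]$.

The estimates $\widehat\zeta_i^k$, $\widehat B^k$ and $\widehat\Omega_y^k\succeq0$ may depend on all the data in any way. They satisfy the following bounds with probability tending to one:

**(T1)** $\|\widehat\zeta_i^k-\zeta_{0i}^k\|_1\le D_\zeta=O(\sqrt{\log p/n})$.

**(T2)** $\|\widehat\Omega_y^k-\Omega_{y0}^k\|_\infty\le D_\Omega=O(\sqrt{\log(pq)/n})$.

**(T3)** $\|\widehat B^k-B_0^k\|_1\le D_\beta=O(\sqrt{\log(pq)/n})$.

**Remark 1.** MM use one symbol for the row-sum and entrywise maximum norms. We read (T2) in the row-sum norm, as their power calculation does. Proposition 2(II) shows that the entrywise reading is too weak for any choice of square root.

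## 3 Inference on between-layer edges

### 3.1 Debiased estimators and their normal approximation

Let $r_i^k:=X_i^k-X_{-i}^k\widehat\zeta_i^k$, and let $\widehat b_i^k$ be the $i$th row of $\widehat B^k$. The debiased estimator and the scale factor of MM are

$$\widehat c_i^k:=\widehat b_i^k+\frac{(Y^k-X^k\widehat B^k)^Tr_i^k}{(X_i^k)^Tr_i^k},\qquad m_i^k:=\frac{(X_i^k)^Tr_i^k}{\|r_i^k\|}.\tag{1}$$

Stack the $\widehat c_i^k$ into $\widehat C_i$ and the $b_{0i}^k$ into $D_i$. Let $M_i$ and $\widehat\Omega_y$ be block diagonal, with blocks $m_i^kI_q$ and $\widehat\Omega_y^k$.

**Theorem 1.** *Assume (E2), (E4), (T1)–(T3), $\log p=o(\sqrt n)$ and $\log q=o(\sqrt n)$. Then*

$$\widehat\Omega_y^{1/2}M_i(\widehat C_i-D_i)=Z+R_n,\qquad Z\sim\mathcal N_{Kq}(0,I),\tag{2}$$

*where the remainder has the following properties.*

*(I) $\|R_n\|_\infty=O_P(\rho_n+\sqrt q\,D_\Omega)$. This is $o_P(1)$ when $\sqrt q\,D_\Omega\to0$, for instance when $q\log(pq)=o(n)$.*

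*(II) $\|R_n\|_\infty=O_P(\rho_n)=o_P(1)$ if, for each $k$, one of the following holds:*

- *(a) $\Delta_0(\widehat\Omega_y^k)\ge0$ with probability tending to one;*
- *(b) $E^k$ is independent of $(X^k,\widehat\Omega_y^k)$.*

*(III) Let $U$ be block diagonal, with $q\times q$ blocks drawn uniformly from the orthogonal group, independently of everything else. The matrix $W:=U\widehat\Omega_y^{1/2}$ satisfies $W^TW=\widehat\Omega_y$. With no further assumption,*

$$WM_i(\widehat C_i-D_i)=UZ+UR_n,\qquad UZ\sim\mathcal N_{Kq}(0,I),\qquad\|UR_n\|_\infty=O_P(\rho_n)=o_P(1).$$

**Remark 2.** By (T2), condition (a) holds if $D_\Omega\le\Delta_0(\Omega_{y0}^k)$, which is condition (I) of MM's theorem on power. In particular it holds if the diagonal dominance of $\Omega_{y0}^k$ assumed in their estimation theory has a margin bounded away from zero. It allows arbitrary dependence on the data, and can be checked on the estimate. Condition (b) covers deterministic matrices and estimates from a separate sample.

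### 3.2 Necessity of an amendment

MM assert (2) with $\|R_n\|_\infty=o_P(1)$ under the opening assumptions of Theorem 1 and diagonal dominance of $\Omega_{x0}^k$. These are not enough.

**Proposition 2.** *Take $K=1$, $p=n$, $\Sigma_{x0}=I$, $\widehat\zeta_i=\zeta_{0i}=0$ and $\widehat B=B_0=0$. Let $T$ be the left side of (2).*

*(I) For $q=2n+1$ and $n\ge18$, there are a matrix $\Omega_{y0}$ with eigenvalues in $[1,9]$ and a positive definite estimate $\widehat\Omega_y$ such that*

$$\|\widehat\Omega_y-\Omega_{y0}\|_{\max}\le\|\widehat\Omega_y-\Omega_{y0}\|_\infty\le24/\sqrt n,$$

*but the first coordinate of $T$ converges in law to $\mathcal N(-1/\sqrt{2\pi},1)$.*

*(II) For $q=n$ and $\Omega_{y0}=I$, there is a diagonally dominant estimate with $\|\widehat\Omega_y-I\|_{\max}=1/n$ for which $\|T\|^2/q\to1+2/\pi$ in probability.*

Part (I) meets every hypothesis of MM under either reading of (T2). It also shows that $\sqrt q\,D_\Omega\to0$ in Theorem 1(I) cannot be relaxed to $\sqrt q\,D_\Omega=O(1)$.

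In part (II), a standard normal approximation in the maximum norm would force $\|T\|^2/q\to1$. The value of $\|T\|$ is the same for every $W$ with $W^TW=\widehat\Omega_y$, so no choice of root rescues the entrywise reading.

## 4 Discussion

### 4.1 Comparison with the original argument

The proof in MM uses a deviation bound for products of sub-Gaussian matrices (Lin et al., 2016), a concentration bound for sample covariances (Ravikumar et al., 2011), and a lemma on square roots derived from operator monotonicity. It also needs diagonal dominance in the upper layer to control $\|\zeta_{0i}^k\|_1$. Projecting on unit vectors makes both concentration results unnecessary, and $\|\zeta_{0i}^k\|_1$ never appears.

The gap in that proof concerns $H=\widehat\Omega_y^{1/2}-\Omega_{y0}^{1/2}$, whose norm is bounded there by $D_\Omega^{1/2}$. For the row-sum norm this bound is false: in Proposition 2(I), the first row of $H$ has absolute sum $1$. For the entrywise norm, Hölder's inequality leaves the sum norm of a $q$-vector, which that proof replaces by its maximum norm.

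Moreover, at the rate in (T2), the resulting term $D_\Omega^{1/2}\sqrt{\log(pq)}$ vanishes only for $\log(pq)=o(n^{1/3})$. Our term $D_\Omega\sqrt{\log(pq)}$ covers the whole stated range.

### 4.2 Remaining challenges

The estimates in Proposition 2 are designed to align with the noise. They refute a statement about all estimates satisfying (T1)–(T3), and do not show that MM's penalized estimator misbehaves. We have not re-examined their estimation rates or their results on power and false discovery rate.

## Appendix A. Proofs of main results

### Proof of Theorem 1

Since $K$ is fixed, we treat one block at a time. We drop the superscript $k$ and write $\Omega,\widehat\Omega,r,m$ for $\Omega_{y0},\widehat\Omega_y,r_i,m_i$. Inequalities involving $D_\zeta,D_\Omega,D_\beta$ are understood on the event where (T1)–(T3) hold. All maxima are handled by the following lemma.

**Lemma 3.** *Let $g_1,\dots,g_N$ be centered Gaussian vectors in $\mathbb R^d$, arbitrarily dependent, each with covariance at most $\sigma^2I$. Then $\mathbb E\max_j\|g_j\|^2\le\sigma^2(2d+4\log N)$.*

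**Step 1: reduction to the square root.** The population residual $\eta:=X_i-X_{-i}\zeta_{0i}$ is independent of $X_{-i}$. Its entries are i.i.d. centered normal with variance $1/(\Omega_{x0})_{ii}\ge1/c_x$, so $1/\|\eta\|=O_P(n^{-1/2})$. By Lemma 3, $L:=\max_j\|X_j\|=O_P(\sqrt n)$.

Let $V$ be the $n\times p$ matrix with unit columns $V_i:=\eta/\|\eta\|$ and $V_j:=X_j/\|X_j\|$ for $j\ne i$. With $h:=\zeta_{0i}-\widehat\zeta_i$ we have $r=\eta+X_{-i}h$. Hence

$$u:=\frac r{\|r\|}=V(e_i+a),\qquad a_i:=\frac{\|\eta\|-\|r\|}{\|r\|},\qquad a_j:=\frac{h_j\|X_j\|}{\|r\|}\quad(j\ne i).$$

Since $\|r-\eta\|\le LD_\zeta=o_P(\sqrt n)$, we get $\|a\|_1\le2LD_\zeta/\|r\|=O_P(D_\zeta)$.

Given $\eta$, the entries of $X_{-i}^TV_i$ are centered normal with variance at most $1/d_x$. So Lemma 3 gives

$$\|X_{-i}^Tu\|_\infty\le\|X_{-i}^TV_i\|_\infty+L\|a\|_1=O_P(\sqrt{\log p}).\tag{3}$$

Likewise $V_i^TX_{-i}\zeta_{0i}$ is centered normal with variance at most $1/d_x$. Thus $m=X_i^Tu=\|\eta\|+O_P(\sqrt{\log p})$, and (1) is well defined with probability tending to one.

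By (1), $m(\widehat c_i-\widehat b_i)=E^Tu+(B_0-\widehat B)^TX^Tu$. Row $i$ of $B_0-\widehat B$ contributes $m(b_{0i}-\widehat b_i)$ to the last term. Calling the contribution of the other rows $v$, we obtain from (T3) and (3)

$$m(\widehat c_i-b_{0i})=E^Tu+v,\qquad\|v\|\le\|v\|_1\le D_\beta\|X_{-i}^Tu\|_\infty=O_P(\rho_n).$$

Put $G:=E^TV$. Given $X$, each of its $p$ columns has law $\mathcal N_q(0,\Omega^{-1})$. Therefore $Z:=\Omega^{1/2}G_i$ is exactly standard normal. It is a function of the $k$th data set alone, so the $K$ blocks are independent and stack to a $\mathcal N_{Kq}(0,I)$ vector. With $H:=\widehat\Omega^{1/2}-\Omega^{1/2}$, the remainder in (2) is

$$R_n=\Omega^{1/2}Ga+\widehat\Omega^{1/2}v+HG(e_i+a).$$

Let $U$ be the identity in parts (I) and (II), and the random rotation in part (III). In both cases $UZ$ and the columns of $U\Omega^{1/2}G$ are standard normal. By Lemma 3,

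$$\|U\Omega^{1/2}Ga\|_\infty\le\|U\Omega^{1/2}G\|_{\max}\|a\|_1=O_P(\rho_n).$$

Also $\|U\widehat\Omega^{1/2}v\|\le(c_y+D_\Omega)^{1/2}\|v\|=O_P(\rho_n)$. We conclude that

$$\|UR_n\|_\infty\le(1+o_P(1))\,\|UHG\|_{\max}+O_P(\rho_n).\tag{4}$$

**Step 2: the square root.** Let $\mu(dt):=dt/(\pi\sqrt t)$ on $(0,\infty)$, so that $\int(x+t)^{-1}\mu(dt)=x^{-1/2}$ for $x>0$.

**Lemma 4.** *Let $\Omega\succ0$, $\widehat\Omega\succeq0$ and $P_t:=t(\widehat\Omega+tI)^{-1}$. Then*

$$\widehat\Omega^{1/2}-\Omega^{1/2}=\int P_t\,(\widehat\Omega-\Omega)\,(\Omega+tI)^{-1}\,\mu(dt).$$

*Moreover $\|P_t\|_{\rm op}\le1$, and $\|P_t\|_\infty\le1$ if $\Delta_0(\widehat\Omega)\ge0$.*

*Part (I).* Since $\Omega\succeq d_yI$, Lemma 4 gives $\|H\|_{\rm op}\le D_\Omega/\sqrt{d_y}$. By Lemma 3,

$$S:=\max_j\|HG_j\|=O_P\big(D_\Omega\sqrt{q+\log p}\big).\tag{5}$$

Now use $\|HG\|_{\max}\le S$ in (4).

*Part (II).* Under (a), Lemma 4 gives, with probability tending to one,

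$$\|HG\|_{\max}\le D_\Omega\int\|(\Omega+tI)^{-1}G\|_{\max}\,\mu(dt).$$

No estimate appears inside the integral. The entries of $(\Omega+tI)^{-1}G$ are centered normal with standard deviation at most $d_y^{-1/2}(d_y+t)^{-1}$. By Lemma 3 and Tonelli's theorem, the integral has expectation at most $\sqrt{2+4\log(pq)}/d_y$.

Under (b), condition on $(X,\widehat\Omega)$. The entries of $HG$ are then centered normal with standard deviation at most $\|H\|_{\rm op}/\sqrt{d_y}\le D_\Omega/d_y$, and Lemma 3 applies directly.

In both cases $\|HG\|_{\max}=O_P(D_\Omega\sqrt{\log(pq)})=O_P(\rho_n)$, and (4) gives the claim.

*Part (III).* Take $\xi\sim\chi_q$ independent of everything else, so that $\xi Ux\sim\mathcal N_q(0,\|x\|^2I)$ for each fixed $x$. Given $HG$, the entries of $\xi UHG$ are centered normal with standard deviation at most $S$. Since $1/\xi=O_P(q^{-1/2})$, Lemma 3 gives

$$\|UHG\|_{\max}=S\cdot O_P\big(\sqrt{\log(pq)/q}\big).$$

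Use this bound when $q\ge\log p$, and the trivial bound $\|UHG\|_{\max}\le S$ otherwise. By (5), the result is $O_P(\rho_n)$ in either case, and (4) finishes the proof. ∎

### Proof of Proposition 2

In this setting (1) gives $T=\widehat\Omega_y^{1/2}w$, where $w:=Y^TX_i/\|X_i\|$ is computed from the data and has law $\mathcal N_q(0,\Sigma_{y0})$.

*Part (I).* Split the coordinates into blocks of sizes $1,n,n$, and define one unit vector supported on each block:

- $e:=e_1$;
- $f$ has all entries $n^{-1/2}$ on the second block;
- $s$ has entries $n^{-1/2}\operatorname{sign}(w_j)$ on the third block.

Set

$$A:=2I+ef^T+fe^T,\qquad y:=4f-e,\qquad\widehat A:=A+\frac{ys^T+sy^T}{\sqrt n}.$$

The matrix $A$ is deterministic with eigenvalues $1,2,3$, and $\|\widehat A-A\|_{\rm op}=\sqrt{17/n}<1$. Both matrices are therefore positive definite, and they are the symmetric roots of $\Omega_{y0}:=A^2$ and $\widehat\Omega_y:=\widehat A^2$.

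From $As=2s$, $(A+2I)y=15f$, $y^Ts=0$ and $\|y\|^2=17$, we get

$$\widehat\Omega_y-\Omega_{y0}=\frac{15(fs^T+sf^T)}{\sqrt n}+\frac{yy^T+17ss^T}{n}.$$

Here $\|fs^T+sf^T\|_\infty=\|ss^T\|_\infty=1$ and $\|yy^T\|_\infty=1+4\sqrt n$. So the row-sum error is at most $19/\sqrt n+18/n\le24/\sqrt n$.

On the other hand,

$$T_1=e^T\widehat Aw=e^TAw-\frac1n\sum_{j=n+2}^{2n+1}|w_j|.$$

The first term is standard normal. The $w_j$ in the sum are i.i.d. $\mathcal N(0,1/4)$, so the average tends to $1/\sqrt{2\pi}$ in probability. Slutsky's theorem gives the claim.

*Part (II).* Let $s:=q^{-1/2}\operatorname{sign}(w)$ and $\widehat\Omega_y:=I+ss^T$. Then $\Delta_0(\widehat\Omega_y)=2/q$ and $\|\widehat\Omega_y-I\|_{\max}=1/q$. By the law of large numbers,

$$\frac{\|T\|^2}q=\frac{\|w\|^2}q+\Big(\frac{\|w\|_1}q\Big)^2\to1+\frac2\pi$$

in probability. ∎

## Appendix B. Proofs of auxiliary results

### Proof of Lemma 3

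If the covariance of $g_j$ has eigenvalues $\lambda_1,\dots,\lambda_d\le\sigma^2$, then

$$\mathbb E\exp\Big(\frac{\|g_j\|^2}{4\sigma^2}\Big)=\prod_{l=1}^d\Big(1-\frac{\lambda_l}{2\sigma^2}\Big)^{-1/2}\le2^{d/2}.$$

Jensen's inequality, with the maximum bounded by the sum, gives $\exp\big(\mathbb E\max_j\|g_j\|^2/(4\sigma^2)\big)\le N2^{d/2}$. Take logarithms. ∎

### Proof of Lemma 4

For $x\ge0$ we have $\sqrt x=\int\{1-t/(x+t)\}\,\mu(dt)$. Apply this to both matrices through the spectral theorem, subtract, and use

$$(\Omega+tI)^{-1}-(\widehat\Omega+tI)^{-1}=(\widehat\Omega+tI)^{-1}(\widehat\Omega-\Omega)(\Omega+tI)^{-1}.$$

This proves the formula. The eigenvalues of $P_t$ lie in $(0,1]$, so $\|P_t\|_{\rm op}\le1$.

Finally, suppose $\Delta_0(\widehat\Omega)\ge0$. For any vector $x$, choose $j$ with $|x_j|=\|x\|_\infty$. Then

$$\big|\big((\widehat\Omega+tI)x\big)_j\big|\ge\Big(t+\widehat\Omega_{jj}-\sum_{j'\ne j}|\widehat\Omega_{jj'}|\Big)\|x\|_\infty\ge t\|x\|_\infty,$$

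which gives $\|P_t\|_\infty\le1$. ∎
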